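# Minty Vector Variational Inequality and Proper Efficiency: A Proof Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a differentiable vector function on a convex subset of $\mathbb R^n$, with values in $\mathbb R^l$ ordered by a closed convex pointed cone with nonempty interior. Crespi, Ginchev and Rocca showed that proper solutions of the convexified Minty inequality are properly efficient in the sense of Hurwicz, and that the converse holds for cone-convex functions. We give a short proof of both implications, based on the distance to a convex cone and the Weierstrass theorem. It needs no separation theorem, no Carathéodory theorem and no previously established mean value theorem. The corresponding result for weak efficiency is obtained along the way.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be convex and let $f$ be a real function, differentiable on an open set containing $K$. According to the scalar Minty principle, a point $x^*\in K$ satisfying

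$$MVI(f',K)\qquad\qquad \langle f'(y),y-x^*\rangle\ge 0,\quad\forall y\in K,$$

minimizes $f$ over $K$. Convexity of $f$ is needed only for the reverse implication.

For the vector inequality of Giannessi [5], and for the later extension in [11], the sufficient condition also carries a convexity or generalized convexity assumption. Crespi, Ginchev and Rocca [2] showed that such an assumption cannot simply be omitted. They recovered the scalar pattern by convexifying the inequality, first for weak efficiency (see also [3]) and then for proper efficiency. The latter is their main result [2, Theorem 6], which combines Theorem 4 and Proposition 7 of that paper. It is restated as Theorem 2 below.

Two proofs are given in [2], and we know of no other. The first obtains sufficiency from a vector mean value theorem and the Carathéodory theorem, and necessity from linear scalarization. The second strictly separates two pairs of cones and then applies the scalar Minty principle in both directions.

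Here we compare the cone $H$ generated by the increments $f(y)-f(x^*)$ with the cone $T$ generated by the vectors $f'(y)(y-x^*)$, by measuring distances to them. Each implication then comes from one extremum and one chain of inequalities.

The ingredients have classical sources. The inclusion $H\subseteq T$ appears in the proof of [2, Theorem 4] and is a conic form of the vector mean value theorem (see [6, 7]). We prove it by the maximum point argument of Rolle's theorem, in the one-sided form due to Diewert [4]. A related treatment of norm increments without the Lagrange and Hahn–Banach theorems is given in [10]. Our estimate for the converse is the compactness argument behind the closedness of a sum of cones [8, Corollary 9.1.3], and it is close to the notion of super efficiency [1]. Distance functions are also an established tool in vector optimization [12]. Our contribution is the proof assembled from these ideas, and none of the cited results is assumed in it.

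Sec. 2 compares the two cones and treats weak efficiency. Sec. 3 proves the main theorem, and Sec. 4 discusses what has been removed from the earlier arguments.

## 2. Vector Variational Inequalities and Efficiency

The following assumptions are those of [2] and hold throughout:

- $K\subseteq\mathbb R^n$ is convex and $x^*\in K$;
- $f$ takes values in $\mathbb R^l$ and is differentiable on an open set containing $K$, with Jacobian $f'$;
- $C\subseteq\mathbb R^l$ is a closed convex cone with nonempty interior which is pointed, that is, $C\cap(-C)=\{0\}$.

We write $|\cdot|$ for the Euclidean norm, $\operatorname{conv}A$ for the convex hull of $A$, and $\operatorname{cone}A$ for the set of finite nonnegative combinations of points of $A$. For $y\in K$ put

$$\Delta(y):=f(y)-f(x^*),\qquad \theta(y):=f'(y)(y-x^*).$$

With $\Theta(x^*):=\{\theta(y)\mid y\in K\}$, the two closed convex cones to be compared are

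$$H:=\operatorname{cl}\operatorname{cone}\big(f(K)-f(x^*)\big),\qquad T:=\operatorname{cl}\operatorname{cone}\Theta(x^*).$$

**Definition 1.** *The function $f$ is $C$-convex on $K$ when*

$$f\big((1-t)x+ty\big)\in(1-t)f(x)+tf(y)-C,\quad\forall x,y\in K,\ \forall t\in[0,1].$$

For a convex cone $D$ containing $0$, let $d_D(a):=\inf_{u\in D}|a-u|$. This function is positively homogeneous, since $sD=D$ for $s>0$. It also satisfies

$$d_D(a)-d_D(b)\le|a-b-w|,\quad\forall a,b\in\mathbb R^l,\ \forall w\in D.\tag{1}$$

Indeed, for $u\in D$ we have $u+w\in D$, so $d_D(a)\le|b-u|+|a-b-w|$, and we take the infimum over $u$. The choice $w=0$ shows that $d_D$ is continuous.

**Lemma 1.** $H\subseteq T$.

*Proof.* Fix $y\in K$ and set $x_t:=x^*+t(y-x^*)$, $g(t):=\Delta(x_t)$ and $r:=d_T(g(1))$. For $0<t\le1$ we have $g'(t)=\theta(x_t)/t\in T$.

The continuous function $d_T(g(t))-rt$ vanishes at $t=0$ and at $t=1$, so it attains its maximum over $[0,1]$ at some $\tau>0$. For $0<h<\tau$, maximality and (1) give

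$$rh\le d_T(g(\tau))-d_T(g(\tau-h))\le|g(\tau)-g(\tau-h)-hg'(\tau)|=o(h).$$

Letting $h\downarrow0$ yields $r=0$. Thus the closed convex cone $T$ contains every $\Delta(y)$, and hence it contains $H$. ∎

In the opposite direction we need only the usual gradient inequality.

**Lemma 2.** *If $f$ is $C$-convex on $K$, then $\theta(y)\in\Delta(y)+C$ for all $y\in K$. Consequently $T\subseteq\operatorname{cl}(H+C)$.*

*Proof.* With $g$ as above and $0<h<1$, convexity gives $g(1-h)\in(1-h)g(1)-C$, that is,

$$\frac{g(1)-g(1-h)}{h}\in g(1)+C.$$

Let $h\downarrow0$ and use the closedness of $C$. The second assertion follows because $H+C$ is a convex cone containing $\Theta(x^*)$. ∎

The two lemmas already settle the weak case, which is not needed in Sec. 3.

**Definition 2.** *The point $x^*$ is weakly efficient when $\Delta(y)\notin-\operatorname{int}C$ for all $y\in K$. It solves the convexified Minty inequality when*

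$$CMVVI(f',K)\qquad\qquad\operatorname{conv}\Theta(x^*)\cap(-\operatorname{int}C)=\emptyset.$$

**Theorem 1** ([3]; [2, Theorems 1 and 2])**.** *If $x^*$ solves $CMVVI(f',K)$, then it is weakly efficient. If $f$ is $C$-convex on $K$, the two properties are equivalent.*

*Proof.* Suppose that $\Delta(y)\in-\operatorname{int}C$. By Lemma 1 the open set $-\operatorname{int}C$ meets $T$, so it meets $\operatorname{cone}\Theta(x^*)$. A common point is nonzero because $C$ is pointed. A positive multiple of it therefore lies in $\operatorname{conv}\Theta(x^*)\cap(-\operatorname{int}C)$.

Now let $f$ be $C$-convex and suppose that a convex combination $w=\sum_i\alpha_i\theta(y_i)$ lies in $-\operatorname{int}C$. By convexity and Lemma 2,

$$\Delta\Big(\sum_i\alpha_iy_i\Big)\in\sum_i\alpha_i\Delta(y_i)-C\subseteq w-C\subseteq-\operatorname{int}C,$$

so $x^*$ is not weakly efficient. ∎

## 3. Proper Efficiency

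In our notation, the two concepts related in [2] take the following form.

**Definition 3.** *The point $x^*$ is properly efficient in the sense of Hurwicz, written $x^*\in PE^{Hu}(f,K)$, when $H\cap(-C)=\{0\}$. It is a proper solution of the convexified Minty inequality when*

$$CMVVI^P(f',K)\qquad\qquad T\cap(-C)=\{0\}.$$

**Theorem 2** ([2, Theorem 6])**.** *Under the standing assumptions of Sec. 2:*

i) *if $x^*$ solves $CMVVI^P(f',K)$, then $x^*\in PE^{Hu}(f,K)$;*

ii) *if $f$ is $C$-convex on $K$ and $x^*\in PE^{Hu}(f,K)$, then $x^*$ solves $CMVVI^P(f',K)$.*

*Proof.* i) By Lemma 1, $\{0\}\subseteq H\cap(-C)\subseteq T\cap(-C)=\{0\}$.

ii) The unit vectors of $-C$ form a compact set disjoint from the closed cone $H$, so $d_H$ has a minimum $\delta>0$ on this set. By homogeneity, $d_H(e)\ge\delta|e|$ for all $e\in-C$.

Let $z\in T\cap(-C)$. For any $u\in H$ and $c\in C$ we have $z-c\in-C$, and therefore

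$$|z-(u+c)|\ge d_H(z-c)\ge\delta|z-c|\ge\delta\,d_C(z).$$

By Lemma 2 the left-hand side can be made arbitrarily small. Hence $d_C(z)=0$, and $z\in C\cap(-C)=\{0\}$. ∎

The convexity assumption in ii) cannot be deleted, even when $l=1$.

*Example 1.* Take $C=\mathbb R_+$, $K=[0,1]$, $f(x)=x(1-x)$ and $x^*=0$. Then $H=\mathbb R_+$, so $x^*\in PE^{Hu}(f,K)$. However, $\theta(1)=-1$ belongs to $T\cap(-C)$.

*Remark 1.* The proof of Theorem 2 uses $f$ only on segments issuing from $x^*$, and only through left derivatives. It therefore applies unchanged when $K$ is a subset of a real linear space, star-shaped with respect to $x^*$, provided each function $g$ is continuous on $[0,1]$ and left differentiable on $(0,1]$. One then defines $\theta(y)$ as the left derivative of $g$ at $1$. In ii), the inclusion of Definition 1 is required only for $x=x^*$.

## 4. Remarks on Scalarization

The shorter of the two proofs in [2] rests on the following strict separation property: if a closed convex cone $D$ meets $-C$ only at the origin, then some $\lambda$ in the interior of the dual cone of $C$ is nonnegative on $D$. (See [9] for background on scalarization.) This property is applied to $D=T$ in [2, Lemma 3] and to $D=H$ in [2, Proposition 3]. The scalar Minty principle for $\lambda^\top f$ then links the two applications, and [2, Lemma 2] returns from the scalar inequality to the vector one.

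The separation step needs some care. The argument for [2, Lemma 3] takes a compact base of $T$, which need not exist. For $f(x)=(x,-x)$, $K=[-1,1]$, $x^*=0$ and $C=\mathbb R^2_+$, the point $x^*$ is a proper solution and $T$ is a whole line. The lemma remains true, but one has to construct a compact convex base of $-C$ and separate that from $T$.

The proof in Sec. 3 constructs neither a base nor a multiplier. The only existence theorem it uses is that of Weierstrass, once on $[0,1]$ and once on the unit vectors of $-C$. It does not use the scalar Minty principle either, and recovers that principle as the case $l=1$, $C=\mathbb R_+$ of Theorem 2.
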